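# Adversarial Top-$K$ Ranking with a Crowd of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovering the $K$ best of $n$ items from Bradley–Terry–Luce comparisons when each annotator is faithful with probability $\eta>1/2$ and otherwise reverses every answer. Write $\gamma=2\eta-1$, $k=\min\{K,n-K\}$, and $\Delta$ for the score separation. With a new annotator for each comparison, Suh, Tan and Zhao obtained the sample complexity $n\log n/(\gamma\Delta)^2$ for known $\eta$, and the upper bound $n\log^2n/(\gamma\Delta)^4$ for unknown $\eta$. We show that for a crowd of any size $N\gtrsim\gamma^{-2}$ with recorded identities, the minimax sample complexity is of order
$$\frac n{\Delta^2}\left[\log n+\min\left\{\frac{\log n}{\gamma^2},\sqrt{\frac{N\log n}{k}}\right\}+\frac1{k\gamma^2}\right],$$
whether or not $\eta$ is known. The case $N=\infty$ closes their gap. When $N\lesssim k\log n$, the factor $\gamma^{-2}$ disappears altogether. For spread-out scores we also determine the sample complexity and attain it in polynomial time. For clustered scores we prove a low-degree lower bound that points to a computational barrier.

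## I. Introduction

Many ranking systems collect pairwise preferences from a crowd and need only the few best items. Under the Bradley–Terry–Luce (BTL) model, identifying the top $K$ of $n$ items takes on the order of $n\log n/\Delta^2$ comparisons, where $\Delta$ separates the $K$-th score from the next [2], [3].

Some members of a crowd may answer dishonestly. Suh, Tan and Zhao [1] studied a population in which a fraction $\eta$ is faithful and the rest report the opposite outcome. They showed that when $\eta$ is known, the sample complexity is multiplied by $(2\eta-1)^{-2}$. For unknown $\eta$ their bound is larger by a further factor $\log n/((2\eta-1)\Delta)^2$, and they asked whether this loss can be avoided.

Their model draws the annotator's type afresh for every comparison, as if the crowd were infinite. An actual crowd is finite, and the platform records who gave which answer. An annotator who answers more than once then reveals something about her type, and an adversary who has been recognized is as useful as a faithful annotator. This paper determines how many comparisons are needed at every crowd size.

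### A. Main contributions

Our first result characterizes the minimax sample complexity up to constants, jointly in $n$, $K$, $\Delta$, $\eta$, the crowd size $N$ and the error probability. The algorithm knows neither $\eta$ nor $\Delta$, while the converse applies to schemes that know both. At $N=\infty$ this answers the question of [1]. For finite $N$ the rate can be polynomially smaller than even their known-$\eta$ rate.

Our second contribution concerns computation. The optimal rate is attained in polynomial time if $N=\infty$, if $k$ is bounded or proportional to $n$, or if the scores are spread out. In general we give a trade-off between time and samples. For $K\le\sqrt n$, a low-degree lower bound for the associated testing problem matches the time-dependent term of this trade-off within a factor $\log n$.

### B. Related work

The closest work is [1]. For faithful annotators, optimal rates are due to Chen and Suh [2] and Chen et al. [3]. Chen, Gao and Zhang [4] found the sharp constant, and Yang and Ma [5] treat general graphs. Xu, Sun and Cheng [6] handle answers flipped with known probabilities. The counting rule of Shah and Wainwright [7] needs no knowledge of $\eta$ and attains the $N=\infty$ rate when each sampled pair is compared once. With many comparisons per pair, the random choice of opponents limits its accuracy.

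Our model is the two-type case of the Crowd-BT model of Chen et al. [8]. Jin et al. [9] prove local $\ell_2$ convergence when scores and annotator accuracies are fitted jointly; see [10], [11] for recent methods of this kind. Oh and Shah [12] learn general BTL mixtures, and Aiyer and Shao [13] study how many repetitions per user are needed to rank by average utility. To our knowledge, the dependence of the top-$K$ sample complexity on $N$ and $\eta$ has not been determined before.

We borrow several ideas. Grading annotators by agreement and then reweighting them is classical in crowdsourced labeling [14], [15]. Our pilot estimate combines the debiasing of [1] with least squares on log-odds [16]. The use of the cut norm for sparse data follows Guédon and Vershynin [17]. The competition between first and second moments in our rate has analogues in unbalanced and sparse Gaussian mixtures [18]–[20]. Trading time for samples by searching over small sets comes from sparse PCA [21], and the low-degree method is surveyed in [22].

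### C. Notations

We fix constants $b\ge1$ and $\kappa>1$. All constants $c,C,c_i,C_i$, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $b$ and $\kappa$, and $n$ exceeds such a constant. The values of $c$ and $C$ may change between lines. "With high probability" (w.h.p.) means with probability $1-O(n^{-3b-5})$. We write $[n]=\{1,\dots,n\}$ and set $\operatorname{sgn}0=0$.

## II. Problem Setup

*Preference scores:* Item $i$ has a score $w_i\in[w_{\min},w_{\max}]$, where $w_{\max}/w_{\min}=\kappa$. The ordered scores are $w_{(1)}\ge\dots\ge w_{(n)}$. For $1\le K<n$, let $\mathcal S_K$ be the set of the $K$ best items, and put
$$k=\min\{K,n-K\},\qquad \Omega_\Delta=\{w:(w_{(K)}-w_{(K+1)})/w_{\max}\ge\Delta\}.$$
We also use $\theta_i=\frac12\log(w_i/w_{\min})\in[0,R]$, where $R=\frac12\log\kappa$.

*Comparison graph:* The graph $\mathcal G$ is drawn from $\mathcal G_{n,p}$, and each edge is compared $L$ times. The expected sample size is $S=\binom n2pL$. We write $d=npL$, so that $2S/n\le d\le4S/n$.

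*Pairwise comparisons:* A comparison $\tau$ of items $i<j$ has an honest outcome $X_\tau\in\{\pm1\}$, with $+1$ meaning that $i$ wins. Its mean is
$$t_\tau=\frac{w_i-w_j}{w_i+w_j}=\tanh x_\tau,\qquad x_\tau=\theta_i-\theta_j .$$
Annotator $a\in[N]$ has a hidden type $z_a\in\{\pm1\}$ with mean $\gamma=2\eta-1\in(0,1]$. Comparison $\tau$ goes to a uniformly random annotator $a_\tau$. Given $\mathcal G$, all these variables are independent. We observe $\mathcal G$, the $a_\tau$, and the answers
$$Y_\tau=z_{a_\tau}X_\tau .$$

By $N=\infty$ we mean that every comparison has its own annotator. The answers are then independent with means $\gamma t_\tau$. This is exactly the model of [1], and we call it the *anonymous model with bias $\gamma$*.

*Performance metric:* A ranking scheme may be randomized and may use $n,K,p,L,N,b,\kappa$. It errs if its output is not $\mathcal S_K$. We fix a target error probability $\epsilon\in[n^{-b},1/8]$. The sample complexity of a class of score vectors is the infimum of $S$ over those $(p,L)$ for which some scheme has error at most $\epsilon$ throughout the class.

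## III. Main Results

Our achievability results assume, for a large constant $C_0$, that
$$np\ge C_0\log n,\qquad L\le n^b,\qquad N\gamma^2\ge C_0\log(1/\epsilon).\tag{1}$$
The first condition is the one used in [3], [4]; it is stated with constant $1$ in [1]. The second is also assumed in [1]. The third is void for $N=\infty$, and we show that it is necessary up to a constant when $\eta\le3/4$.

For $r\in[k]$, define
$$\Phi_r=\frac n{\Delta^2}\left[\log n+\min\left\{\frac{\log n}{\gamma^2},\sqrt{\frac{N\log n}{r}}\right\}+\frac{\log(1/\epsilon)}{k\gamma^2}\right].\tag{2}$$

**Theorem 1 (Any crowd size).**

(a) *For each $r\in[k]$ there is a scheme that uses neither $\eta$ nor $\Delta$, runs in time $n^{r+O(1)}$, and has error at most $\epsilon$ on $\Omega_\Delta$ whenever (1) holds and $S\ge C_1\Phi_r$.*

(b) *Conversely, let $\Delta\le c_0$ and let $p,L$ be arbitrary. If $S\le c_1\Phi_k$, then every scheme, even one that knows $\eta$ and $\Delta$, has error greater than $\epsilon$ at some $w\in\Omega_\Delta$. The same holds for every $S$ if $\eta\le3/4$ and $N\gamma^2\le c_1\log(1/\epsilon)$.*

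*Proof:* Part (a) is proved in Section IV and part (b) in Section V. ∎

Thus the sample complexity of $\Omega_\Delta$ is of order $\Phi_k$, provided $\Delta\le c_0$, the last condition in (1) holds, and $\Phi_k\le n^{b+1}$. The three terms of (2) are the costs of ranking with a faithful crowd, of separating the two populations, and of deciding which population is faithful.

*Infinite crowd:* For $N=\infty$ we have $\Phi_1\asymp\Phi_k\asymp n\log n/(\gamma\Delta)^2$. The known-$\eta$ rate of [1] is therefore attained in polynomial time without knowing $\eta$.

*When adversaries cost nothing:* Suppose $\gamma\to0$ and (1) holds. The last term in the bracket of (2) is at most $N/k$. Hence $\Phi_k\asymp n\log n/\Delta^2$ if and only if $N\lesssim k\log n$.

For example, take $K=n/2$, constant $\Delta$, $\gamma=n^{-1/4}$ and $N\asymp n\log n$. The bounds of [1] are $n^{3/2}\log n$ for known $\eta$ and $n^2\log^2n$ for unknown $\eta$. Ours is $n\log n$, although each annotator answers only a bounded number of comparisons on average. This gain uses the identities, so it is consistent with the converse of [1].

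The hardest score vectors for Theorem 1 are nearly constant. To treat the others, define the spread
$$\sigma(w)=\min_u\frac1{nw_{\max}}\sum_i|w_i-u|,$$
and let $\Omega_{\Delta,s}=\{w\in\Omega_\Delta:\sigma(w)\ge s\}$. Put
$$\Psi_s=\frac{n\log n}{\Delta^2}+\min\left\{\frac{n\log n}{\gamma^2\Delta^2},\frac{\sqrt{Nn\log n}}{s\Delta}\right\}+\frac{\log(1/\epsilon)}{\gamma^2s^2}.\tag{3}$$
Note that $\Phi_k=\Psi_s$ at $s=\Delta\sqrt{k/n}$.

**Theorem 2 (Spread-out scores).** *Let $s\ge\Delta$. There is a polynomial-time scheme, using none of $\eta,\Delta,s$, whose error on $\Omega_{\Delta,s}$ is at most $\epsilon$ whenever (1) holds and $S\ge C_1\Psi_s$. If $s\le c_0$, then Theorem 1(b) holds with $\Omega_{\Delta,s}$ and $\Psi_s$ in place of $\Omega_\Delta$ and $\Phi_k$.*

*Proof:* The converse is in Section V and the algorithm is in Section VI. ∎

Every $w\in\Omega_\Delta$ has $\sigma(w)\ge k\Delta/n$. Applying Theorem 2 with separation and spread both equal to $k\Delta/n$ shows that $\Phi_k$ is attained in polynomial time when $k\asymp n$.

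Our last result suggests that this fails for intermediate $k$. Let $\mathbb P_0$ be the law of the data when all scores are equal. Let $\mathbb P_1$ be the law when $\theta_i=\kappa\Delta$ on a uniformly random $K$-set and $\theta_i=0$ elsewhere.

**Theorem 3 (Low-degree bound).** *Let $K\le\sqrt n$, $np\ge1$ and $\Delta\le c_0$. Let $F$ be a statistic that, for each graph and each assignment of annotators, is a polynomial of degree at most $D$ in the answers. If*
$$y:=C_2\frac{S\Delta^2}{n}\Big(\gamma^2+\sqrt{D/N}\Big)\le\frac12,$$
*then $(\mathbb E_1F-\mathbb E_0F)^2\le2y\operatorname{Var}_0F$.*

*Proof:* See Section VII. ∎

Degree $D=r\log n$ is a customary proxy for time $n^{O(r)}$. At this degree the threshold of Theorem 3 is the middle term of $\Phi_r$ divided by $\log n$. For instance, let $K=\lfloor\sqrt n\rfloor$, $\gamma^2=1/K$, $N\asymp K\log n$ and $\epsilon=1/8$. Statistics of polylogarithmic degree then need $n^{1/4-o(1)}\Phi_k$ samples to separate the two laws. Theorem 3 concerns testing by polynomials, so it is evidence of hardness and not a proof.

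## IV. Algorithm and Achievability Proof of Theorem 1

### A. Algorithm Description

We first treat the anonymous model. Summing an item's winning frequencies gives a signal of order $np\gamma\Delta$. The random choice of opponents adds noise that does not shrink with $L$. We instead give each opponent $j$ a *handicap* $g_j$, and award item $i$ a point only if it beats $j$ at least $g_j$ times.

Expected points are essentially monotone in the scores for any handicaps. Good handicaps raise the signal to $np\min\{1,\gamma\Delta\sqrt L\}$. So we can try a list of handicaps and accept any that produces a clear gap, without ever estimating $\eta$.

**Algorithm 1 (Handicap count).** The input is anonymous data with parameters $(p,L)$.

1. Independently place each edge in both of two graphs $\mathcal G_1,\mathcal G_2$, in $\mathcal G_1$ only, in $\mathcal G_2$ only, or in neither, with probabilities $\frac p4,\frac12-\frac p4,\frac12-\frac p4,\frac p4$. On $\mathcal G_1$ keep the first $L_1=\lfloor L/2\rfloor$ answers, with average $\bar Y_{ij}$. On $\mathcal G_2$ keep the last $L_2=L-L_1$ answers, of which $U_{ij}$ favor $i$ over $j$.

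2. If $L=1$, the list of handicaps contains only $g=(1,\dots,1)$. Otherwise let $\ell=\lceil\sqrt L\rceil$, and let $\Pi$ be the projection onto $[-\tanh R,\tanh R]$. For each $\nu\in\{1/\ell,2/\ell,\dots,1\}$, put $y_{ij}=\operatorname{artanh}\Pi(\bar Y_{ij}/\nu)$. Let $\hat\theta$ be the minimum-norm minimizer of $\sum_{(i,j)\in\mathcal G_1}(y_{ij}-\hat\theta_i+\hat\theta_j)^2$. For each $u\in\ell^{-1}\mathbb Z\cap[-R,R]$, add to the list the vector
$$g_j=\Big\lceil \tfrac{L_2}2\big(1+\nu\tanh(u-\hat\theta_j)\big)\Big\rceil\in[L_2],\qquad j\in[n].$$

3. For each listed $g$, compute $V_i(g)=\#\{j:\{i,j\}\in\mathcal G_2,\ U_{ij}\ge g_j\}$.

4. Let $\Gamma=C_3\sqrt{np\log n}$. If for some $g$ the $K$-th largest count exceeds the next by more than $\Gamma$, return the $K$ items with the largest counts. Otherwise return "undecided".

For a finite crowd, we look for a set of items that is markedly stronger or weaker than its complement. Comparisons across this cut serve as test questions for the annotators.

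Assign each comparison independently and uniformly to one of four parts $\mathcal T_1,\dots,\mathcal T_4$. For $A\subseteq[n]$ and a comparison $\tau$ of $i<j$, put $f_A(\tau)=\mathbf 1_A(i)-\mathbf 1_A(j)$. We say that $\tau$ *crosses* $A$ if $f_A(\tau)\ne0$. The net number of wins for $A$ reported by annotator $a$ in part $\rho$ is
$$T^\rho_a(A)=\sum_{\tau\in\mathcal T_\rho:\,a_\tau=a}f_A(\tau)Y_\tau .$$

**Algorithm 2 (Ranking with parameter $r$).**

1. Run Algorithm 1 on all answers, ignoring identities. If it returns a set, output that set. Otherwise continue if $N<\infty$.

2. *Search.* Find $(\hat A,\hat B)$ with $|\hat A|=r$ and $|\hat B|=k$ maximizing $|Q(A,B)|$, where
$$Q(A,B)=\sum_a\operatorname{sgn}\big(T^1_a(A)\big)\,T^2_a(B).$$

3. *Grade.* Put $o=\operatorname{sgn}\sum_aT^3_a(\hat B)$ and $W_a=o\operatorname{sgn}T^3_a(\hat B)$. Let $\hat q=\frac1N\sum_a|W_a|$.

4. *Rank.* Call $\tau\in\mathcal T_4$ usable if $W_{a_\tau}\ne0$, and replace its answer by $W_{a_\tau}Y_\tau$. Put
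$$L'=\lceil L\hat q/8\rceil,\qquad p'=p\,\mathbb P\big(\mathrm{Bin}(L,\hat q/4)\ge L'\big).$$
Keep the edges with at least $L'$ usable comparisons, and the first $L'$ of these on each such edge. Output the result of Algorithm 1 on these data, with parameters $(p',L')$.

If $\hat q=0$ or no set is returned, the output is arbitrary. Since $Q(A,B)=\sum_{i\in B}Q(A,\{i\})$, the best $B$ for a given $A$ is found by sorting. The running time is therefore $n^{r+O(1)}$.

### B. Achievability Proof of Theorem 1

We use three lemmas, proved in Appendices A–C. The first says that Algorithm 1 is safe at every sample size and decisive at the optimal one.

**Lemma 1.** *Consider the anonymous model with bias $\gamma\ge0$, $w\in\Omega_\Delta$, $np\ge C\log n$ and $L\le n^b$. W.h.p., Algorithm 1 returns $\mathcal S_K$ or "undecided". If also $npL\gamma^2\Delta^2\ge C\log n$, then w.h.p. it returns $\mathcal S_K$.*

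The second measures how well a majority vote on test questions grades the annotators. It applies even when most annotators receive no test question.

**Lemma 2.** *Fix $\alpha>0$, and let $M>0$ and $h\in(0,1]$. Throw $m_+$ balls labeled $+1$ and $m_-$ balls labeled $-1$ independently and uniformly into $N$ bins, where $m_++m_-\le M$ and $m_+-m_-\ge\alpha hM$. Let $s_a$ be the sign of the sum of the labels in bin $a$. Put*
$$\lambda=M/N,\qquad q=\min\{1,\lambda\},\qquad\mu=\min\{1,h\sqrt\lambda,h\lambda\}.$$
*Then $\mu\le q$, $\mu^2/q=\min\{1,\lambda h^2\}$ and $\sum_a|s_a|\le qN$. Moreover, for some $c_\alpha>0$,*
$$\mathbb P\Big(\sum_as_a<c_\alpha\mu N\Big)\le\exp\big(-c_\alpha\min\{N,Mh^2\}\big).$$

The third says that one good cut suffices. Write
$$\bar z=\frac1N\sum_az_a,\qquad H_\rho(A)=\sum_{\tau\in\mathcal T_\rho}f_A(\tau)X_\tau .$$

**Lemma 3.** *Fix $\alpha>0$, and let $C_0,C_1$ be large enough in terms of $\alpha$. Suppose that $N<\infty$, that (1) holds, and that $M>0$ and $h\in(0,1]$ satisfy*
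$$d\Delta^2\min\{1,Mh^2/N\}\ge C_1\log n,\qquad Mh^2\gamma^2\ge C_1\log(1/\epsilon).\tag{4}$$
*Let $w\in\Omega_\Delta$, and let $\hat B$ be any set computed from parts 1 and 2. Consider the event that*
$$\bar z\ge\gamma/2,\qquad \text{at most $M$ comparisons cross }\hat B,\qquad|H_3(\hat B)|\ge\alpha hM .\tag{5}$$
*The probability that (5) holds and Steps 3–4 fail to return $\mathcal S_K$ is at most $\epsilon/2$.*

We now prove Theorem 1(a). For $N=\infty$ it follows from Lemma 1, so let $N<\infty$.

*Step 1 of the algorithm.* By Hoeffding's inequality, $\mathbb P(\bar z<\gamma/2)\le e^{-N\gamma^2/8}\le\epsilon/8$. Given the types, the answers without identities follow the anonymous model with bias $\bar z$. So on $\{\bar z\ge\gamma/2\}$, Step 1 w.h.p. outputs no wrong set. It outputs $\mathcal S_K$ if the minimum in (2) is attained by its first entry.

We may therefore assume that the second entry attains the minimum. Then $S\ge C_1\Phi_r$ gives
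$$d\Delta^2\min\{1,2rd\Delta^2/N\}\ge C_1\log n,\qquad 2kd\Delta^2\gamma^2\ge C_1\log(1/\epsilon).\tag{6}$$
We bound the failure probability of Steps 2–4 as if they were always run. This avoids conditioning on the result of Step 1.

*Good cuts exist.* Let $I_+$ and $I_-$ be the best and worst $\lfloor n/2\rfloor$ items. By the Chernoff bound, w.h.p.
$$\text{every item has degree at most }2np\text{ and at least }np/4\text{ neighbors in each of }I_+,I_-.\tag{7}$$
Fix such a graph. At most $2|A|d$ comparisons cross any set $A$.

Put $H(A)=\frac14\sum_\tau f_A(\tau)t_\tau$, which is the mean of $H_\rho(A)$. Both quantities are additive over the elements of $A$. Hoeffding's inequality for singletons therefore gives, w.h.p.,
$$|H_\rho(A)-H(A)|\le C|A|\sqrt{d\log n}\le \frac{C|A|d\Delta}{\sqrt{C_1}}\qquad\text{for all }A\text{ and all }\rho\le3.\tag{8}$$

For $m\le k$, let $A_m$ be the $m$ best items if $K\le n/2$, and the $m$ worst otherwise. The nonzero terms of $H(A_m)$ all have the same sign. Each item of $A_m$ has at least $np/4$ neighbors in the opposite half, and $|t_\tau|\ge\Delta/2$ on those edges. Hence $|H(A_m)|\ge md\Delta/32$. For large $C_1$, (8) gives
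$$|H_\rho(A_m)|\ge md\Delta/64\qquad(\rho\le3).\tag{9}$$

*The search finds a good cut.* Condition on the types, the graph, the partition and the honest outcomes in parts 1–3, and assume (7) and (8). The $a_\tau$ are still independent and uniform. Put
$$\beta(A)=\frac1N\sum_az_a\operatorname{sgn}T^1_a(A),\qquad\beta^*=\max_{|A|=r}|\beta(A)|,\qquad H^*=\max_{|B|=k}|H_2(B)|.$$
Let $q,\mu$ be as in Lemma 2 with $M=2rd$ and $h=\Delta$.

The quantity $z_aT^1_a(A_r)$ is the sum of the labels $f_{A_r}(\tau)X_\tau$ received by $a$ in part 1. By (9), Lemma 2 applies to these labels or to their negatives. By (1) and (6), it gives $\beta^*\ge c\mu$ except with probability $\epsilon/8$. Also $H^*\ge kd\Delta/64$ by (9).

Now condition on the annotators of part 1 as well. Then
$$Q(A,B)=\sum_{\tau\in\mathcal T_2}f_B(\tau)X_\tau\,z_{a_\tau}\operatorname{sgn}T^1_{a_\tau}(A)$$
has mean $\beta(A)H_2(B)$. It is a sum of at most $2kd$ independent terms in $\{0,\pm1\}$, each nonzero with probability at most $q$. Apply Bernstein's inequality to the at most $n^{2k}$ pairs $(A,B)$. W.h.p., all of them satisfy
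$$|Q(A,B)-\beta(A)H_2(B)|\le\zeta:=Ck\big(\sqrt{dq\log n}+\log n\big).$$

By (6), $d\Delta^2\mu^2/q\ge C_1\log n$. Since $\mu\le q$, it follows that $\zeta\le Ckd\Delta\mu/\sqrt{C_1}\le\beta^*H^*/4$ for large $C_1$. Therefore
$$\beta^*|H_2(\hat B)|\ge|Q(\hat A,\hat B)|-\zeta\ge\beta^*H^*-2\zeta\ge\beta^*H^*/2 .$$
So $|H_2(\hat B)|\ge kd\Delta/128$, and (8) gives $|H_3(\hat B)|\ge kd\Delta/256$.

Thus (5) holds with $M=2kd$, $h=\Delta$ and $\alpha=1/512$. Condition (4) follows from (6) because $k\ge r$. By Lemma 3, the total error probability is at most $\epsilon/8+\epsilon/8+\epsilon/2+O(n^{-3b-5})\le\epsilon$. ∎

## V. Converse Proofs of Theorems 1 and 2

We prove both converses together. Put $\delta=\kappa\Delta$. For Theorem 1, set $s=\Delta\sqrt{k/n}$ and $\omega=0$. For Theorem 2, set $\omega=5\kappa s$. In both cases the claimed bound is $c_1\Psi_s$.

### A. The Hypotheses

We take $\theta=\frac R2\mathbf 1+\vartheta$ for the following vectors $\vartheta$. Let $m=\lfloor n/4\rfloor$.

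- Let $\vartheta^0$ equal $\delta$ on the first $k-1$ coordinates, $-\omega$ on the last $m$, and $0$ on the remaining set $I$. Then $|I|\ge n/4$. For $i\in I$, let $\vartheta^i=\vartheta^0+\delta e_i$. If $K>n/2$, negate all these vectors.
- Let $v_l$ equal $1$ on the first $l$ coordinates, $-1$ on the last $l$, and $0$ elsewhere. Let $\vartheta^\pm=\pm(\delta v_k+\omega v_m)$.

Write $P_0,P_i,P_\pm$ for the corresponding laws of the data. For small $c_0$, all scores lie in $[w_{\min},w_{\max}]$.

Since $|w_j-w_l|/w_{\max}\ge2|\vartheta_j-\vartheta_l|/\kappa$, the vectors $\vartheta^i$ ($i\in I$) and $\vartheta^\pm$ give scores in $\Omega_\Delta$. Each has two groups of $m$ coordinates at distance at least $\omega$, so in Theorem 2 its spread is at least $s$. The $\vartheta^i$ have distinct top-$K$ sets, and so do $\vartheta^+$ and $\vartheta^-$.

Every vector above has $\|\vartheta\|^2\le Cns^2$. Hence
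$$\sum_{j<l}(\vartheta_j-\vartheta_l)^2\le Cn^2s^2,\qquad\max_{j,l}(\vartheta_j-\vartheta_l)^2\le\xi^2:=Cns^2.\tag{10}$$

Call the graph and the assignment of annotators the *design*. Its law does not depend on the scores. Given the design, different annotators answer independently. For a set $J$ of comparisons made by one annotator and any reals $u_\tau$, the Cauchy–Schwarz inequality gives
$$\mathbb E\Big(\sum_Ju_\tau Y_\tau\Big)^2=\mathbb E\Big(\sum_Ju_\tau X_\tau\Big)^2\le\Big(\sum_Ju_\tau^2\Big)\Big(1+\sum_Jx_\tau^2\Big).\tag{11}$$

An annotator of type $z$ answers $y$ with probability $e^{zx_\tau y}/(2\cosh x_\tau)$. After her answers to $J$, the posterior mean of her type is therefore
$$\tanh\Big(\operatorname{artanh}\gamma+\sum_Jx_\tau Y_\tau\Big),\tag{12}$$
read as $1$ when $\gamma=1$.

### B. The First Two Terms

Suppose first that $np<1$. Item $i$ is isolated with probability at least $1/e$, and $P_i$ agrees with $P_0$ on that event. The error averaged over $i\in I$ is then at least $1/e-1/|I|>\epsilon$. So assume $np\ge1$.

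Fix $i\in I$ and the design. Only annotators with $r_a\ge1$ comparisons involving $i$ contribute to $\mathrm{KL}(P_i\|P_0)$. For such an annotator, put
$$E_a=\sum_{\tau:\,a_\tau=a,\ \tau\text{ avoids }i}x_\tau^2+(r_a-1)\xi^2 .$$
We claim that her contribution is at most
$$C\delta^2r_a\min\{1,\gamma^2+E_a\}.\tag{13}$$
We use the fact that two $\pm1$ variables with means $u,u'\in[-\tanh R,\tanh R]$ have divergence at most $C(u-u')^2$.

Revealing her type gives the bound $C\delta^2r_a$, which proves (13) if $E_a>1$. If $E_a\le1$, apply the chain rule with the comparisons that avoid $i$ placed first. These contribute nothing.

For a comparison $\tau$ involving $i$, let $\pi^i,\pi^0$ be the posterior means (12) under the two hypotheses, given her earlier answers. The conditional means of $Y_\tau$ are $t^i_\tau\pi^i$ and $t^0_\tau\pi^0$. So $\tau$ contributes at most
$$C\,\mathbb E_i\big[\delta^2(\pi^i)^2+\xi^2(\pi^i-\pi^0)^2\big].$$
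The two arguments of $\tanh$ in (12) differ by a sum of at most $r_a-1$ terms $\pm\delta Y_{\tau'}$. Since $\tanh$ is 1-Lipschitz, (11) gives
$$\mathbb E_i(\pi^i)^2\le2\gamma^2+4E_a,\qquad\mathbb E_i(\pi^i-\pi^0)^2\le2\delta^2(r_a-1).$$
As $(r_a-1)\xi^2\le E_a$, this proves (13).

Now average over the design. We have $\mathbb E\sum_ar_a\le d$. Two distinct comparisons share an annotator with probability $1/N$, and $\mathbb E(L\deg i)^2\le2d^2$. By (10),
$$\mathbb E\sum_ar_aE_a\le\frac{d\cdot pL\cdot Cn^2s^2+2d^2\xi^2}{N}\le\frac{Cd^2ns^2}{N}.$$
Consequently
$$\mathrm{KL}(P_i\|P_0)\le\frac{CS\Delta^2}{n}\min\Big\{1,\gamma^2+\frac{Ss^2}N\Big\}.\tag{14}$$

If $S$ is at most a small constant times either of the first two terms of (3), then (14) is at most $\frac14\log n$. For $i$ uniform on $I$, the mutual information between $i$ and the data is at most $\max_i\mathrm{KL}(P_i\|P_0)$. Fano's inequality then gives error at least $1/2$.

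### C. The Third Term and the Crowd Size

If $\gamma>1/2$, the third term of (3) is at most $4b$ times the first, because $s^2\ge\Delta^2/n$. That case is already covered, so let $\gamma\le1/2$.

Fix the design and put $\pi_a=\tanh\big(\sum_{\tau:a_\tau=a}x_\tau Y_\tau\big)$, with $x_\tau$ computed from $\vartheta^+$. Let $P_*$ be the law of the answers of $a$ when her type is uniform on $\{\pm1\}$. This law is the same for $\vartheta^+$ and $\vartheta^-$. Under $P_\pm$, her answers have density $1\pm\gamma\pi_a$ with respect to it. Bounding the divergence by $\chi^2$ and using (11), her contribution is at most
$$\mathbb E_*\frac{(2\gamma\pi_a)^2}{1-\gamma\pi_a}\le8\gamma^2\min\Big\{1,2\sum_{\tau:a_\tau=a}x_\tau^2\Big\}.$$
Summing over $a$ and using (10) gives
$$\mathrm{KL}(P_+\|P_-)\le C\gamma^2\min\{N,Ss^2\}.$$

This is at most $\frac14\log(1/\epsilon)$ if either $N\gamma^2$ or $S\gamma^2s^2$ is at most a small constant times $\log(1/\epsilon)$. By the Bretagnolle–Huber inequality, the larger of the two error probabilities is then at least $\frac14e^{-\mathrm{KL}}\ge\frac14\epsilon^{1/4}>\epsilon$.

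Finally, $S\le c_1\Psi_s$ implies that $S$ is at most $3c_1$ times one of the three terms of (3). Both converses follow. ∎

## VI. Algorithm and Achievability Proof of Theorem 2

### A. Algorithm Description

We use the following theorem of Alon and Naor [23]. There are an absolute constant $c_*>0$ and a deterministic polynomial-time algorithm that, given a real matrix $(Q_{ij})$, finds index sets $A,B$ for which $|\sum_{i\in A,j\in B}Q_{ij}|$ is at least $c_*$ times its maximum over all $A,B$.

Run Algorithm 2 with a different Step 2: obtain $(\hat A,\hat B)$ by applying this algorithm to $Q_{ij}=\sum_aT^1_a(\{i\})T^2_a(\{j\})$. The objective is now
$$Q(A,B)=\sum_aT^1_a(A)\,T^2_a(B),\qquad A,B\subseteq[n].$$

### B. Achievability Proof of Theorem 2

As in Section IV, we may assume that $N<\infty$, that $\bar z\ge\gamma/2$, and that the second entry attains the minimum in (3). Put $h=\sigma(w)\in[s,1]$, $M=2nd$ and $\lambda=M/N$. Then $S\ge C_1\Psi_s$ implies (4). It also implies $N\le S^2\le n^{2b+4}$. Since $h\ge\Delta$, (4) gives
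$$Mh^2\min\{1,\lambda h^2\}\ge C_1n\log n.\tag{15}$$

The events (7) and (8) again hold w.h.p., and on (7) there are at most $M$ comparisons in all. Let $u$ be a median score. An edge from $i\in I_+$ to $j\in I_-$ has $|t_\tau|\ge(|w_i-u|+|w_j-u|)/(2w_{\max})$. Every edge has $|t_\tau|\le(|w_i-u|+|w_j-u|)/(2w_{\min})$. So (7) gives $H(I_+)\ge Mh/64$, and with (8) we obtain
$$H^*_\rho:=\max_A|H_\rho(A)|\ge Mh/128\quad(\rho=1,2),\qquad\sum_\tau|t_\tau|\le CMh.\tag{16}$$

*Bounding the first factor.* Let $l_a$ be the number of comparisons in $\mathcal T_1$ assigned to $a$, and let $u_a$ be the sum of $|t_\tau|$ over them. By Bernstein's inequality, w.h.p. all $a$ satisfy
$$l_a\le C(\lambda+\log n),\qquad u_a\le C(\lambda h+\log n).$$

Condition on the design, the partition and the types. The variables $T^1_a(A)$ are independent over $a$. They have means bounded in absolute value by $u_a$ and sub-Gaussian variance proxies $l_a$. By (16), $\sum_au_a^2\le CMh(\lambda h+\log n)$.

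Apply Lemma 4 of Appendix D with $x=2n$ to each of the $2^n$ sets $A$. Since $n\le Mh^2$, w.h.p. every $A$ satisfies
$$\sum_aT^1_a(A)^2\le CM(\lambda h^2+\log n),\qquad\max_a|T^1_a(A)|\le C(\lambda+\log n).\tag{17}$$

*Bounding the objective.* Now condition on everything except the annotators of part 2, and assume (17). Then
$$Q(A,B)=\sum_{\tau\in\mathcal T_2}f_B(\tau)X_\tau\,z_{a_\tau}T^1_{a_\tau}(A)$$
is a sum of independent terms. Its mean is $H_1(A)H_2(B)/N$, because $\sum_az_aT^1_a(A)=H_1(A)$. The second moments of its terms sum to at most $\lambda\sum_aT^1_a(A)^2$.

By Bernstein's inequality, w.h.p. all $4^n$ values $Q(A,B)$ are within
$$\zeta=C\Big[\sqrt{n\lambda M(\lambda h^2+\log n)}+n(\lambda+\log n)\Big]$$
of their means. By (15),
$$\frac{\zeta}{M\lambda h^2}\le C\left[\sqrt{\frac n{Mh^2}}+\sqrt{\frac{n\log n}{M\lambda h^4}}+\frac n{Mh^2}+\frac{n\log n}{M\lambda h^2}\right]\le\frac C{\sqrt{C_1}}.$$
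By (16), $H_1^*H_2^*/N\ge cM\lambda h^2$. For large $C_1$ we conclude that
$$\frac{H_1^*|H_2(\hat B)|}N\ge|Q(\hat A,\hat B)|-\zeta\ge\frac{c_*H_1^*H_2^*}N-2\zeta\ge\frac{c_*H_1^*H_2^*}{2N}.$$

Together with (8) and (16), this gives $|H_3(\hat B)|\ge c_*Mh/512$. Lemma 3 now bounds the total error by $\epsilon/8+\epsilon/2+O(n^{-3b-5})\le\epsilon$. ∎

## VII. Proof of Theorem 3

Under $\mathbb P_0$ and given the design, the answers are independent uniform signs. So the monomials $Y_J=\prod_{\tau\in J}Y_\tau$ are orthonormal. Expanding $F$ in them and applying the Cauchy–Schwarz inequality gives
$$(\mathbb E_1F-\mathbb E_0F)^2\le\operatorname{Var}_0F\cdot\sum_{j=1}^D\Lambda_j,\qquad\Lambda_j=\mathbb E\sum_{|J|=j}\big(\mathbb E_1[Y_J\mid\text{design}]\big)^2 .$$
Let $A$ be the planted set and $t=\tanh(\kappa\Delta)$. Then
$$\mathbb E_1[Y_J\mid\text{design}]=t^{|J|}\,\mathbb E_z\prod_{J}z_{a_\tau}\cdot\mathbb E_A\prod_Jf_A(\tau).$$

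Write the square using an independent copy $(z',A')$. Averaging $\prod_Jz_{a_\tau}z'_{a_\tau}$ over the annotators gives $U^{|J|}$, where $U=\frac1N\sum_az_az'_a$. For $N=\infty$, read $U=\gamma^2$. If $Z$ is the number of comparisons crossing both $A$ and $A'$, we obtain
$$\Lambda_j\le t^{2j}\,\mathbb E|U|^j\,\mathbb EZ^j/j!\,.$$

Let $\|\cdot\|_j$ denote the $L^j$ norm. Hoeffding's inequality gives $\|U\|_j\le\gamma^2+C\sqrt{j/N}$.

Put $O=|A\cap A'|$. Since $\mathbb P(O\ge l)\le\binom Kl(K/n)^l\le1/l!$, we have $\|O\|_j\le Cj$. A pair crossing both sets either meets $A\cap A'$ or joins $A$ to $A'$. There are at most $nO+K^2\le n(O+1)$ such pairs. By Bernstein's inequality, a binomial variable with mean $m$ has $L^j$ norm at most $C(m+j)$. As $np\ge1$, it follows that $\|Z\|_j\le Cdj$.

Using $j!\ge(j/e)^j$, we get
$$\Lambda_j\le\big[Cd\Delta^2(\gamma^2+\sqrt{D/N})\big]^j\le y^j .$$
The sum over $j$ is at most $2y$. ∎

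## VIII. Conclusion and Further Work

We determined the order of the sample complexity of adversarial top-$K$ ranking for a crowd of any size. Knowledge of $\eta$ does not change this order. The crowd size does: the penalty $(2\eta-1)^{-2}$ is paid in full by a very large crowd and vanishes for $N\lesssim k\log n$. Three questions remain.

1. What are the leading constants, and do the results hold down to the connectivity threshold $np\sim\log n$?
2. Can Theorem 3 be strengthened to a reduction from a standard hard problem? What is the best polynomial-time rate for $\sqrt n\ll k\ll n$?
3. What replaces (2) when every annotator has her own flipping probability, as in the full model of [8]?

## Appendix A: Proof of Lemma 1

The graphs $\mathcal G_1,\mathcal G_2$ are independent copies of $\mathcal G_{n,p/2}$, and they use disjoint answers. So the list, which has $O(L)$ members, is independent of the data on $\mathcal G_2$. Define
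$$F_m(\pi)=\mathbb P(\mathrm{Bin}(L_2,\pi)\ge m),\qquad\pi_j(x)=\frac{1+\gamma\tanh(x-\theta_j)}2,\qquad v_g(x)=\frac p2\sum_{j=1}^nF_{g_j}(\pi_j(x)).$$
The function $v_g$ is nondecreasing for every $g$.

*No wrong set is returned.* Given the list, $V_i(g)$ is a sum of independent indicators. Its mean is $v_g(\theta_i)$ without the term $j=i$, which is at most $1$. For a large constant $C_3$, Bernstein's inequality gives w.h.p.
$$|V_i(g)-v_g(\theta_i)|\le\Gamma/2\qquad\text{for all $i$ and all listed }g.\tag{18}$$
On this event, $V_i(g)-V_j(g)>\Gamma$ implies $\theta_i>\theta_j$. So any returned set is $\mathcal S_K$.

*A set is returned.* By (18), it suffices to find a listed $g$ with
$$v_g(\theta_{(K)})-v_g(\theta_{(K+1)})>2\Gamma.\tag{19}$$
We first show that w.h.p. some listed $g$ satisfies
$$|g_j-L_2\pi_j(\theta_{(K)})|\le C\sqrt{L_2}\qquad\text{for at least $n/2$ indices }j.\tag{20}$$

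This is trivial for $L=1$. For $L\ge2$, take a grid value $\nu$ with $|\nu-\gamma|\le1/\ell$. The map $\operatorname{artanh}\circ\,\Pi$ is Lipschitz and sends $t_{ij}=\tanh(\theta_i-\theta_j)$ to $\theta_i-\theta_j$. Hence
$$\nu|y_{ij}-\theta_i+\theta_j|\le C\big(|\bar Y_{ij}-\gamma t_{ij}|+L^{-1/2}\big).$$
The variables $\bar Y_{ij}-\gamma t_{ij}$ are independent and sub-Gaussian with proxy $1/L_1\le3/L$. W.h.p. $\mathcal G_1$ has at most $n^2p$ edges. So Lemma 4 gives, w.h.p.,
$$\nu^2\sum_{(i,j)\in\mathcal G_1}(y_{ij}-\theta_i+\theta_j)^2\le Cn^2p/L .$$

Let $\bar\theta$ be the average of the $\theta_i$, and put $e=\hat\theta-\theta+\bar\theta\mathbf 1$. This vector is orthogonal to $\mathbf 1$. On $\mathbf 1^\perp$, the Laplacian of $\mathcal G_1$ is a sum of independent positive semidefinite matrices of norm at most $2$, with mean $(np/2)I$. By the matrix Chernoff bound, its least eigenvalue there is at least $np/4$ w.h.p. Least squares is an orthogonal projection, so
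$$\frac{np}4\|e\|^2\le\sum_{(i,j)\in\mathcal G_1}(e_i-e_j)^2\le\sum_{(i,j)\in\mathcal G_1}(y_{ij}-\theta_i+\theta_j)^2 .$$
Thus $\nu^2\|e\|^2\le Cn/L$, and at least $n/2$ indices have $\nu|e_j|\le C/\sqrt L$. Choosing $u$ within $1/\ell$ of $\theta_{(K)}-\bar\theta$ gives (20).

All the $\pi_j(x)$ with $x\in[0,R]$ lie in a fixed compact subinterval of $(0,1)$. Let $\pi$ lie in this interval, and let $m\in[L_2]$ satisfy $|m-L_2\pi|\le(C+1)\sqrt{L_2}$. Then
$$F_m'(\pi)=L_2\,\mathbb P(\mathrm{Bin}(L_2-1,\pi)=m-1)\ge c\sqrt{L_2}.$$
For large $L_2$ this is the de Moivre–Laplace local limit theorem, which is uniform on the interval. For bounded $L_2$ it holds because every point probability is bounded below.

We also have $\pi_j(\theta_{(K)})-\pi_j(\theta_{(K+1)})\ge c\gamma\Delta$. For each $j$ in (20), integrate $F'_{g_j}$ over an interval of length $\min\{c\gamma\Delta,L_2^{-1/2}\}$ ending at $\pi_j(\theta_{(K)})$. The other indices contribute nonnegative amounts. Therefore
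$$v_g(\theta_{(K)})-v_g(\theta_{(K+1)})\ge c\,np\min\{1,\gamma\Delta\sqrt L\}.$$
This gives (19) once $np$ and $npL\gamma^2\Delta^2$ exceed a large multiple of $\log n$. ∎

## Appendix B: Proof of Lemma 2

The relations between $\mu$ and $q$ follow by considering $\lambda\le1$ and $\lambda\ge1$ separately. At most $\min\{N,M\}=qN$ bins are occupied. So $\sum_a|s_a|\le qN$, and by symmetry $\mathbb Es_a^2\le q$.

*The mean.* The sum of the labels in one bin has the law of $Z+Z'$ with $Z,Z'$ independent. Here $Z$ is the difference of two independent $\mathrm{Bin}(m_-,1/N)$ variables, and $Z'\sim\mathrm{Bin}(m_+-m_-,1/N)$. The law of $Z$ is symmetric and log-concave, so $\mathbb P(Z=x)$ is nonincreasing in $|x|$. Its variance is at most $\lambda$.

For integers $x\ge0$, put
$$\varphi(x)=\mathbb E\operatorname{sgn}(Z+x)=\mathbb P(-x<Z\le x).$$
The increments $\mathbb P(Z=x)+\mathbb P(Z=x+1)$ are nonnegative and nonincreasing. So $\varphi$ is nondecreasing and concave, with $\varphi(0)=0$. For $l=\lceil2\sqrt\lambda\rceil$, Chebyshev's inequality gives $\varphi(l)\ge3/4$. Hence, with $0^0=1$,
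$$\varphi(x)\ge\tfrac34\min\{1,x/l\}\ge\tfrac34\big(1-(1-1/l)^x\big).$$
Averaging over $Z'$ gives
$$\mathbb Es_a\ge\tfrac34\Big(1-\big(1-\tfrac1{Nl}\big)^{m_+-m_-}\Big)\ge\tfrac34\big(1-e^{-\alpha h\lambda/l}\big).$$
Since $l\le3\max\{1,\sqrt\lambda\}$, this is at least $2c'\mu$ for some $c'>0$ depending only on $\alpha$.

*Concentration.* Multinomial counts are negatively associated. This property is preserved by negating all variables, by joining independent families, and by applying nondecreasing functions to disjoint groups of variables [24]. So the $s_a$ are negatively associated, and Bernstein's inequality applies to them. Using $\mu\le q$,
$$\mathbb P\Big(\sum_as_a<c'\mu N\Big)\le\exp(-c''N\mu^2/q)=\exp\big(-c''\min\{N,Mh^2\}\big).$$
Take $c_\alpha=\min\{c',c''\}$. ∎

## Appendix C: Proof of Lemma 3

*Grading.* Condition on the types, the graph, the partition, the honest outcomes in parts 1–3 and the annotators of parts 1–2. These determine whether (5) holds; assume that it does.

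The annotators of part 3 are still independent and uniform. The sum
$$\sum_aT^3_a(\hat B)=\sum_{\tau\in\mathcal T_3}f_{\hat B}(\tau)X_\tau z_{a_\tau}$$
has mean $\bar zH_3(\hat B)$ and at most $M$ nonzero terms. By Hoeffding's inequality and (4), $o$ equals $o^*:=\operatorname{sgn}H_3(\hat B)$ except with probability $e^{-\alpha^2\gamma^2h^2M/8}\le\epsilon/8$.

Apply Lemma 2 to the nonzero labels $o^*f_{\hat B}(\tau)X_\tau$, $\tau\in\mathcal T_3$. By (1) and (4), it fails with probability at most $\epsilon/8$. When $o=o^*$, we have $z_aW_a=s_a$. Put
$$N_\pm=\#\{a:z_aW_a=\pm1\},\qquad\gamma'=\frac{N_+-N_-}{N_++N_-},$$
so that $\hat q=(N_++N_-)/N$. Except with probability $\epsilon/4$, we then have
$$\gamma'>0,\qquad\hat q\gamma'^2\ge c_\alpha^2\mu^2/q=c_\alpha^2\min\{1,Mh^2/N\}.\tag{21}$$
Call a value of $(N_+,N_-)$ *good* if it satisfies (21).

*Ranking.* Condition also on the annotators of part 3. Each comparison in $\mathcal T_4$ is now independently usable with probability $\hat q$. If it is usable, its corrected answer has mean $\gamma't_\tau$. So the conditional failure probability of Step 4 is a function $\phi(\mathcal G,\mathcal T_4;N_+,N_-)$ of these arguments alone.

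The pair $(N_+,N_-)$ depends on the graph. We handle this by summing over its good values, of which at most $n^{2b+4}$ can occur:
$$\mathbb P\big((N_+,N_-)\text{ is good and Step 4 fails}\big)\le\sum_{(n_+,n_-)\text{ good}}\mathbb E\,\phi(\mathcal G,\mathcal T_4;n_+,n_-).\tag{22}$$
For a fixed pair, the expectation is exactly the failure probability of Algorithm 1 in the anonymous model with parameters $(p',L')$ and bias $\gamma'$.

It remains to check the hypotheses of Lemma 1. Put $x=L\hat q/4$. The Paley–Zygmund inequality gives $p'\ge px/(4(1+x))$. Also $(1+x)/3\le L'\le L$. Hence
$$np'\ge\tfrac18\min\{np,d\hat q/4\},\qquad np'L'\gamma'^2\Delta^2\ge\tfrac1{48}\,d\hat q\gamma'^2\Delta^2 .$$
By (1), (4) and (21), both quantities exceed the required multiple of $\log n$ when $C_0,C_1$ are large.

So each term of (22) is $O(n^{-3b-5})$, and their sum is $O(n^{-b-1})\le\epsilon/4$. The total failure probability is at most $\epsilon/2$. ∎

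## Appendix D: Concentration Inequalities

We use the following standard bounds.

- *Hoeffding.* A sum of $m$ independent variables in $[-1,1]$, once centered, is sub-Gaussian with variance proxy $m$. In particular, it exceeds its mean by $u$ or more with probability at most $e^{-u^2/(2m)}$.
- *Bernstein.* Let $\xi_i$ be independent with $|\xi_i|\le B$ and $\sum_i\mathbb E\xi_i^2\le v$. Each of the events $\pm\sum_i(\xi_i-\mathbb E\xi_i)>\sqrt{2vx}+2Bx$ has probability at most $e^{-x}$. The same holds under negative association, because the moment generating function of the sum is then at most the product of the individual ones.
- *Matrix Chernoff* [25]. Consider a sum of independent positive semidefinite matrices of dimension at most $n$ and norm at most $B$, with mean $mI$. Its least eigenvalue is below $m/2$ with probability at most $ne^{-m/(8B)}$.

**Lemma 4.** *Let $\xi_i$ be independent with $\mathbb Ee^{u\xi_i}\le e^{u^2v_i/2}$ for all real $u$, where $v_i\le v$. With probability at least $1-e^{-x}$,*
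$$\sum_i\xi_i^2\le2\sum_iv_i+4vx .$$

*Proof:* Let $G$ be an independent standard Gaussian variable. Then
$$\mathbb Ee^{\xi_i^2/(4v)}=\mathbb Ee^{G\xi_i/\sqrt{2v}}\le\big(1-v_i/(2v)\big)^{-1/2}\le e^{v_i/(2v)}.$$
Multiply over $i$ and apply Markov's inequality. ∎
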